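# Learning random decision trees under arbitrary slightly noisy distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson and Servedio showed that three models of random logarithmic-depth decision trees can be learned in polynomial time from uniform random examples. We replace the uniform distribution by any unknown distribution, fixed independently of the tree's variables, in which each bit takes each value with probability at least $1/\mathrm{poly}(n)$ given the other bits. Every distribution has this property once its bits are flipped at an inverse-polynomial rate. The running time is still polynomial and the hypothesis is still a decision tree. We also show that only the variables of the tree need to be random. Under the same distributions, polynomial-time learning is possible for every polynomial-size shape of depth at most $n^{1/3}$, even if an adversary labels the leaves after seeing the variables. If the conditional probabilities are bounded below by a constant, any depth is allowed, and a target with $s$ leaves is learned by a tree with at most $s$ leaves.

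**Keywords:** PAC learning, decision trees, average-case analysis, smoothed analysis

## 1 Introduction

The fastest known algorithm for learning an arbitrary $s$-leaf decision tree on $n$ Boolean variables from random examples is due to Ehrenfeucht and Haussler [6] and takes time $n^{O(\log s)}$. There is good evidence that polynomial time is out of reach. Statistical query algorithms need superpolynomial time even under the uniform distribution [3]. Vardi [18] recently showed that, if LWE has no subexponential-time algorithm, trees with $n$ leaves cannot be learned distribution-free in time $n^{o(\log n/(\log\log n)^2)}$.

One response is to draw the target at random. Jackson and Servedio [9] gave a polynomial-time algorithm that learns all but an inverse-polynomial fraction of logarithmic-depth trees in three random models, using decision trees as hypotheses. Results for random DNF formulas followed [10, 8, 15]. All of these require uniform examples. Angluin, Eisenstat, Kontorovich and Reyzin [1] showed that random logarithmic-depth trees are hard for statistical queries when the distribution may be chosen to suit the tree.

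A second response is to draw the distribution at random. Kalai, Samorodnitsky and Teng [11] learn decision trees under product distributions with randomly perturbed biases. Chandrasekaran and Klivans [4] learn logarithmic juntas under Markov random fields with a randomly perturbed external field. A third response is to allow queries. For example, Awasthi, Feldman and Kanade [2] use local membership queries to learn under *locally smooth* distributions, in which neighboring points have probabilities within a constant factor.

### 1.1 Our approach and results

We keep the target random but let the distribution be worst-case, subject to a weak condition. Call a distribution *$\rho$-smooth* if every bit takes each value with probability at least $\rho$, whatever the other bits are. This is the condition of [2], except that we allow $\rho=n^{-c}$ for any constant $c$. Flipping the bits of an arbitrary distribution independently with probability $\rho$ makes it $\rho$-smooth and moves it by at most $n\rho$ in total variation. Polynomial dependence on $1/\rho$ is therefore a smoothed guarantee in the sense of Spielman and Teng [16].

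The learner sees only random examples and is not told the distribution. For any inverse-polynomial error and failure probability, we obtain polynomial-time algorithms in the following settings.

1. **Arbitrary shapes and leaves** (Theorem 10). The tree has any polynomial-size shape of depth at most $n^{1/3}$, its variables are random, and its leaves are then labeled adversarially. The distribution is $n^{-c}$-smooth. The hypothesis is a decision list of threshold functions.
2. **The three models of [9]** (Theorem 13). The distribution is $n^{-c}$-smooth, and the hypothesis is a decision tree.
3. **Constant smoothness** (Theorem 14). The tree has any polynomial-size shape of any depth, random variables and adversarial leaves. The hypothesis is a decision tree satisfying the same size bound as the target.

The main theorems of [9] are the uniform case of these results. Jackson and Servedio asked about polynomial-size trees, about broader classes of input distributions, and about other distributions over trees. The results above give positive answers to all three questions. To our knowledge, the third result is new even for uniform examples.

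The algorithm of [9] tests whether exact Fourier coefficients have odd numerators, a test that is tied to the uniform distribution. We use a different argument. We follow the error of a ridge regression down the tree and show that, wherever regression fails, some lower node has a noticeable gap between its errors at two regularization levels. Such a gap makes a low-order derivative of the target detectable. The derivative is supported in one subtree, and it reveals that subtree's ancestors.

Several ingredients come from earlier work. Using a few variables to single out one part of a random target is familiar from the work on random DNF [8, 15]. The combination of a worst-case input distribution with random relevant variables appears in the sparse linear regression result of Chandrasekaran, Meka and Stavropoulos [5]. We also use kernel mean matching [7], random features [13], Rivest's greedy construction of decision lists [14], and a dynamic program in the style of Mehta and Raghavan [12].

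Section 2 defines the model, and Section 3 collects properties of random trees. Section 4 presents the algorithm, which is analyzed in Sections 5 through 7. Section 8 obtains decision tree hypotheses, and Section 9 lists open problems.

## 2 Preliminaries

Inputs lie in $\{-1,1\}^n$. A *literal* is a condition $x_i=b$, and $\bar a$ is the negation of the literal $a$. A *term* is a set of literals on distinct variables. We identify literals and terms with their $0/1$ indicator functions, so the empty term is the constant $1$.

A *shape* is a rooted tree in which each internal node has a left and a right child. The depth of a node is its number of proper ancestors, and the depth of the shape is the largest depth of a leaf. The subtree of a node includes the node itself.

A *tree with random variables* is produced in three steps.

1. A shape with at most $s$ leaves and a distribution $\mu$ on inputs are fixed.
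2. Working down from the root, each internal node independently receives a uniformly random variable among those not used by its ancestors.
3. A possibly randomized adversary, who sees all of this, gives each leaf $\ell$ a label $\sigma_\ell\in\{-1,1\}$.

An input goes left at a node if the node's variable is $-1$, and right otherwise. Let $C_v$ be the term describing the inputs that reach $v$. The target is
$$f=\sum_\ell\sigma_\ell C_\ell .$$
The learner then receives independent examples $(x,f(x))$ with $x\sim\mu$. Success probabilities are over the tree, the examples and the learner's coins.

The three models of [9] have a known depth bound. The *uniform* model is uniform over all trees within that bound that repeat no variable on a path. The *complete* model has the complete shape, random variables and independent uniform leaf labels. The *balanced* model is the same, except that sibling leaves receive opposite labels. Conditioned on its shape, a tree from any of these models is a tree with random variables.

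Write $x^{\oplus S}$ for $x$ with the coordinates in $S$ flipped, and $F^{\oplus S}(x)=F(x^{\oplus S})$. For $0<\rho\le1/2$, the distribution $\mu$ is *$\rho$-smooth* if
$$\mu(x)\ge\rho\,\bigl(\mu(x)+\mu(x^{\oplus i})\bigr)\qquad\text{for all }x\text{ and }i.$$
By the chain rule, any assignment to $k$ coordinates then has probability between $\rho^k$ and $(1-\rho)^k$, even conditioned on the other coordinates. Call a map $\phi$ on inputs *$k$-local* if it changes only coordinates in a fixed set of size at most $k$. For such a map,
$$\mu(\phi^{-1}(z))\le\rho^{-k}\mu(z)\qquad\text{for all }z. \tag{1}$$

For a set $J$ of variables, define the derivative
$$\nabla_JF=\sum_{S\subseteq J}(-1)^{|S|}F^{\oplus S}.$$
It vanishes if $F$ does not depend on some variable in $J$. For a term $\pi$, let $F|_\pi(x)$ be the value of $F$ after the variables of $\pi$ in $x$ are overwritten so as to satisfy $\pi$.

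The notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refers to $L^2(\mu)$. We assume $n\ge2^{12}$, since bounded $n$ can be handled by exhaustive search. Until Corollary 11, the shape has depth at most $d=\lfloor n^{1/3}\rfloor$ and $\mu$ is $\rho$-smooth.

## 3 Properties of trees with random variables

Call a tree *$t$-separated* if, for any two distinct leaves, fewer than $t$ variables occur on both of their paths strictly below their lowest common ancestor.

**Lemma 1.** *The tree is $t$-separated with probability at least $1-s^2n^{-t/4}$. Suppose that it is. Let $J$ be a set of at least $t$ variables on one root-to-leaf path, and let $y$ be the highest node of that path with its variable in $J$. Then:*

*(i) every root-to-leaf path that contains all variables of $J$ passes through $y$;*

*(ii) $\nabla_Jf$ vanishes outside $C_y$.*

**Proof.** Fix two leaves. Expose the variables on the first path, and then those on the rest of the second path in order. Each of the latter belongs to the first path with conditional probability at most $d/(n-d)$. So $t$ coincidences occur with probability at most
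$$\bigl(d^2/(n-d)\bigr)^t\le(2n^{-1/3})^t\le n^{-t/4}.$$
A union bound over pairs of leaves gives the first claim.

A path that contains $J$ but avoids $y$ branches off strictly above $y$. It therefore shares all of $J$ with the given path below the branching node, which is impossible. This proves (i).

By (i), $\nabla_JC_\ell=0$ unless $\ell$ is in the subtree of $y$. For such a leaf, $C_y$ is a factor of $C_\ell$ that involves no variable of $J$. This proves (ii). ■

We next define a distribution $\Gamma$ on terms that imitates the paths of every shape. Put
$$N=\binom{n+2}{2},\qquad M=n+1.$$
To sample from $\Gamma$, choose one of the $N$ pairs $(p,q)$ of nonnegative integers with $p+q\le n$ uniformly. Then choose a uniform term with $p$ positive and $q$ negative literals. Each such term $G$ has
$$\Gamma(G)=\frac{p!\,q!\,(n-p-q)!}{N\,n!}.$$
For a function $F$ on inputs and a function $\beta$ on terms, define
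$$\|F\|_*^2=\mathbb E_{G\sim\Gamma}\langle G,F\rangle^2,\qquad h_\beta=\mathbb E_{G\sim\Gamma}[\beta(G)\,G],\qquad \|\beta\|_\Gamma^2=\mathbb E_{G\sim\Gamma}\,\beta(G)^2.$$
The seminorm $\|F\|_*$ measures how well $F$ correlates with a random term.

**Lemma 2.** *Let $a$ be a literal. Then $\|aF\|_*^2\le M\|F\|_*^2$. Moreover, for every $\beta$ there is a $\beta'$, supported on terms containing $a$, with $h_{\beta'}=a\,h_\beta$ and $\|\beta'\|_\Gamma^2\le M\|\beta\|_\Gamma^2$.*

**Proof.** Multiplication by $a$ sends a term either to zero or to a term containing $a$. A term $H$ containing $a$ has two preimages, $H$ and $H^-=H\setminus\{a\}$. The formula for $\Gamma$ gives
$$\Gamma(H)+\Gamma(H^-)\le M\,\Gamma(H).$$
The first claim follows because $\langle G,aF\rangle=\langle aG,F\rangle$.

For the second claim, set
$$\beta'(H)=\frac{\Gamma(H)\beta(H)+\Gamma(H^-)\beta(H^-)}{\Gamma(H)}.$$
Then $h_{\beta'}=ah_\beta$. By Cauchy–Schwarz,
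$$\Gamma(H)\beta'(H)^2\le M\bigl(\Gamma(H)\beta(H)^2+\Gamma(H^-)\beta(H^-)^2\bigr),$$
and we sum over $H$. ■

**Lemma 3.** *Let $\ell$ be a leaf in the subtree of $v$, and condition on the variables of all nodes outside that subtree. Then $C_\ell\setminus C_v$ equals any given term $G$ with probability at most $2N\,\Gamma(G)$.*

**Proof.** The shape determines the numbers $p,q$ of positive and negative literals in $C_\ell\setminus C_v$, and $p+q\le d$. This term is uniform among the terms of type $(p,q)$ that avoid the variables of $C_v$. These make up at least a $1-d^2/n\ge1/2$ fraction of all terms of that type. ■

The learner cannot evaluate $f$ at a modified example, and it does not know the likelihood ratios of $\mu$. It can nevertheless estimate the seminorms of derivatives and restrictions of $f$. The idea is to reweight the sample so that it imitates the modified sample on random terms. By Lemma 3, the same weights then work for the leaves of the tree. The following lemma is proved in Appendix A.

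**Lemma 4.** *Fix, independently of the tree, a list of $\Lambda$ expressions $F=\sum_j\pm f\circ\phi_j$. Suppose each has at most $2^k$ summands and each $\phi_j$ is an efficiently computable $k$-local map. For $0<\gamma<1$, all the values $\|F\|_*$ can be estimated to within $\gamma$ from random examples, with probability at least $1-\delta/10$, in time $\mathrm{poly}(n,s,\Lambda,\rho^{-k},1/\gamma,1/\delta)$.*

## 4 The algorithm for learning trees with random variables

The algorithm **FindAndFit** is given $n,s,\rho$, an accuracy $\epsilon\in(0,1)$ and a confidence $\delta\in(0,1)$. It uses the parameters
$$t=\lceil4\log_n(10s^2/\delta)\rceil,\qquad L=(2n+1)^{3t+2},\qquad \theta=\frac{\epsilon\delta}{60s^2L},$$
$$\lambda=\frac{\delta\theta^2}{160\cdot8^t s^7MN},\qquad \lambda'=\frac{\lambda}{M^t},\qquad \tau=\frac{\theta\lambda'}{2},\qquad \gamma=\frac{\tau}{2^{t+3}M},\qquad r=\lceil1/\lambda'\rceil.$$
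Since $n^t\le n(10s^2/\delta)^4$, all of these and their reciprocals are at most $(ns/\epsilon\delta)^{O(1)}$. The sample size $m$ is fixed in Section 7.

> **FindAndFit**
>
> 1. For every set $J$ of $t$ variables and every term $\pi$ with at most $t+1$ literals on variables outside $J$, estimate $\|(\nabla_Jf)|_\pi\|_*$ to within $\gamma$.
> 2. Let $A_J$ be the set of literals $a$, on variables outside $J$, such that the estimate for $(J,\pi)$ is at most $\gamma$ for every such $\pi$ containing $\bar a$.
> 3. Let $\mathcal C$ be the set of terms obtained from $\emptyset$ or from some $A_J\cap A_{J'}$ by deleting at most $t$ literals and then adding at most two.
> 4. Draw $G_1,\dots,G_r\sim\Gamma$. Draw $m$ new examples, all initially uncovered.
> 5. **While** there are an unused $D\in\mathcal C$ and an $h\in\mathrm{span}(G_1,\dots,G_r)$ with
> $$\frac1m\sum_{\text{uncovered }x:\ D(x)=1}(f(x)-h(x))^2\le\frac{\epsilon}{2L},$$
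> append the rule "if $D$, output $\mathrm{sign}(h)$", declare $D$ used, and cover all examples that satisfy $D$.
> 6. **Return** the resulting decision list, with default output $1$.

*Figure 1: The learning algorithm.*

Step 1 applies Lemma 4 with $k=2t+1$. We always have
$$|\mathcal C|\le(n^{2t}+1)(2n+1)^{t+2}\le L.$$
The test in step 5 is a least-squares problem for each $D$.

The first phase, steps 1–3, does not try to recover the whole tree. With adversarial leaves, parts of the tree may leave no trace in the examples. We show instead that every subtree either can be fitted by regression or contains a node whose ancestors are exposed by some $A_J$.

## 5 Regression risk and marked nodes

For a node $v$ and $\nu>0$, define the ridge risk
$$R_\nu(v)=\min_\beta\ \|C_v(f-h_\beta)\|^2+\nu\|\beta\|_\Gamma^2.$$
It is nondecreasing in $\nu$. If $v$ has children $v_0,v_1$, and if $\ell$ is a leaf, then
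$$R_\nu(v)\le R_{M\nu}(v_0)+R_{M\nu}(v_1),\qquad R_\nu(\ell)\le N\nu. \tag{2}$$
For the first inequality, multiply the optimal predictor of each child by the literal leading to that child, and add the two results. The coefficient functions supplied by Lemma 2 have disjoint supports, so their squared norms add. For the second inequality, let $\beta$ equal $N\sigma_\ell$ on the empty term and zero elsewhere.

Define
$$\mathrm{gap}(v)=R_{M\lambda}(v)-R_\lambda(v).$$
A node $v$ is *marked* if it has depth at least $t$ and $\mathrm{gap}(v)\ge\theta$. A node $u$ is *live* if its subtree contains a marked node at distance at least $t$ from $u$. Live nodes are internal, and their ancestors are live.

**Lemma 5.** *If $u$ is not live, then $R_{\lambda'}(u)\le3s\theta$.*

**Proof.** Let $Z$ consist of the descendants of $u$ at distance exactly $t$, together with the leaves of its subtree at smaller distance. By (2) and monotonicity,
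$$R_{\lambda'}(u)\le\sum_{z\in Z}R_\lambda(z).$$
If $z$ is an internal node at distance at least $t$ below $u$, then neither of its children $z_0,z_1$ is marked. So (2) gives
$$R_\lambda(z)\le R_\lambda(z_0)+R_\lambda(z_1)+2\theta.$$
Apply this inequality until only leaves remain. The total is at most $2s\theta+sN\lambda\le3s\theta$. ■

To study marked nodes we express the gap spectrally. Let $K_v$ be the positive semidefinite operator on $L^2(\mu)$ given by
$$K_vF=\mathbb E_{G\sim\Gamma}\bigl[\langle C_vG,F\rangle\,C_vG\bigr].$$
Thus $\langle F,K_vF\rangle=\|C_vF\|_*^2$. Since $K_v=VV^*$ for the map $V:\beta\mapsto C_vh_\beta$, the usual ridge regression formula gives
$$R_\nu(v)=\langle C_vf,\ \nu(K_v+\nu I)^{-1}C_vf\rangle.$$
Hence $\mathrm{gap}(v)=\langle C_vf,Q_v(C_vf)\rangle$, where
$$Q_v=\psi(K_v),\qquad \psi(\xi)=\frac{M\lambda}{\xi+M\lambda}-\frac{\lambda}{\xi+\lambda}.$$
For $\xi\ge0$ we have $0\le\psi(\xi)\le1$, $\xi\psi(\xi)\le M\lambda$ and $\psi(\xi)\le\xi/\lambda$. Therefore
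$$Q_vK_vQ_v\preceq M\lambda I,\qquad Q_v^2\preceq K_v/\lambda. \tag{3}$$
The operator $Q_v$ depends on the tree only through $C_v$.

For a node $v$ of depth at least $t$, let $J(v)$ be the set of variables of its $t$ nearest proper ancestors. Let $y(v)$ be the highest of these ancestors. The next lemma says that $Q_v$ makes the subtree of $v$ nearly orthogonal to the rest of the tree. Its event does not involve the leaf labels, which is why they may be adversarial.

**Lemma 6.** *With probability at least $1-\delta/10$, the following holds. For every node $v$ of depth at least $t$, every $S\subseteq J(v)$, every leaf $\ell$ in the subtree of $v$, and every leaf $\ell'$ outside that subtree,*
$$\bigl|\langle C_\ell,\ Q_v(C_vC_{\ell'}^{\oplus S})\rangle\bigr|\le\frac{\theta}{2^{t+1}s^2}.$$

**Proof.** Fix $v,\ell,\ell'$ and the ancestors whose variables form $S$. Condition on all variables outside the subtree of $v$. This determines $Q_v$ and $F=C_vC_{\ell'}^{\oplus S}$, and $\|F\|\le1$. By Lemma 3 and (3),
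$$\mathbb E\,\langle C_\ell,Q_vF\rangle^2\le2N\,\mathbb E_{G\sim\Gamma}\langle C_vG,Q_vF\rangle^2=2N\langle F,Q_vK_vQ_vF\rangle\le2NM\lambda.$$
There are at most $2^{t+1}s^3$ choices of $(v,S,\ell,\ell')$. By Markov's inequality, the total failure probability is at most
$$2^{t+1}s^3\cdot2NM\lambda\cdot\frac{4^{t+1}s^4}{\theta^2}=\frac{\delta}{10}.\qquad ■$$

## 6 Identifying the ancestors of marked nodes

Call the first phase *successful* if the tree is $t$-separated, the event of Lemma 6 holds, and all estimates in step 1 are accurate. By Lemmas 1, 4 and 6, this has probability at least $1-3\delta/10$. We assume it throughout this section.

**Lemma 7.** *If $v$ is marked, then $\|\nabla_{J(v)}f\|_*\ge\tau$.*

**Proof.** Put $g=\nabla_{J(v)}f$. If $x$ reaches $v$ and $S\subseteq J(v)$ is nonempty, then $x^{\oplus S}$ does not reach $v$. Consequently
$$C_vf=\sum_{\ell}\sigma_\ell C_\ell,\qquad C_vf^{\oplus S}=\sum_{\ell'}\sigma_{\ell'}C_vC_{\ell'}^{\oplus S},$$
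where $\ell$ ranges over the leaves inside the subtree of $v$ and $\ell'$ over those outside it.

Expand $g$ as a sum over $S$ in $\langle C_vf,Q_v(C_vg)\rangle$. The empty set contributes $\mathrm{gap}(v)\ge\theta$. By Lemma 6, the other sets together contribute at most $\theta/2$ in absolute value. Cauchy–Schwarz and (3) now give
$$\theta/2\le\langle C_vf,Q_v(C_vg)\rangle\le\|Q_v(C_vg)\|\le\lambda^{-1/2}\|C_vg\|_*.$$

By Lemma 1(ii), $g=C_{y(v)}g$. So $C_vg$ is the product of $g$ with only the last $t$ literals of $C_v$, and Lemma 2 gives $\|C_vg\|_*\le M^{t/2}\|g\|_*$. Hence $\|g\|_*\ge(\theta/2)\sqrt{\lambda'}\ge\tau$. ■

The set $A_{J(v)}$ may contain literals other than those leading to $y(v)$. We show that these additional literals are confined to a single path.

**Lemma 8.** *Let $v$ be marked, and put $J=J(v)$ and $y=y(v)$. Then $A_J$ is a term containing every literal of $C_y$. All variables of $A_J$ lie on one root-to-leaf path through $y$.*

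**Proof.** Put $g=\nabla_Jf$. If $a$ is a literal of $C_y$ and $\bar a\in\pi$, then $g|_\pi=0$ by Lemma 1(ii). So $a\in A_J$.

For any $a\in A_J$ and any tested $\pi$ containing $\bar a$, we have $\|g|_\pi\|_*\le2\gamma$. Suppose both $a$ and $\bar a$ were in $A_J$. Then the identity $g=a\cdot g|_a+\bar a\cdot g|_{\bar a}$ and Lemma 2 would give $\|g\|_*\le4\sqrt M\gamma<\tau$, contradicting Lemma 7. So $A_J$ is a term.

Now take at most $t+1$ literals of $A_J$, and let $\pi$ consist of their negations. By Lemma 7 and the triangle inequality,
$$\Bigl\|\sum_{\pi'\subseteq\pi}(-1)^{|\pi'|}(\nabla_Jf)|_{\pi'}\Bigr\|_*\ge\tau-2^{t+2}\gamma>0.$$
The linear operator applied to $f$ here annihilates every term that omits a variable of $J$ or a variable of $\pi$. So some $C_\ell$ contains all of these variables. Let $U$ be the union of $J$ and the variables of $A_J$. We have shown:

$(\ast)$ For any set of at most $t+1$ variables of $U$, some root-to-leaf path contains both that set and $J$.

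Among the root-to-leaf paths containing $J$, choose a path $P$ with as many variables of $U$ as possible. Let $B$ be the $t$ lowest variables of $U$ on $P$. Suppose some $i\in U$ is not on $P$. By $(\ast)$, a path $P'$ contains $J\cup B\cup\{i\}$. By Lemma 1(i), $P'$ passes through the highest node of $P$ with its variable in $B$. So $P'$ contains every variable of $U$ on $P$, and also contains $i$. This contradicts the choice of $P$.

Thus $P$ contains all of $U$. It passes through $y$ by Lemma 1(i). ■

A *frontier node* is a node that is not live but all of whose proper ancestors are live. Every input reaches exactly one frontier node, and there are at most $s$ of them.

**Lemma 9.** *For every frontier node $z$ there is a term $D_z\in\mathcal C$ with the following two properties. Every input that reaches $z$ satisfies $D_z$. Every input that satisfies $D_z$ reaches either $z$ or a frontier node of smaller depth.*

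**Proof.** Call a node a *fork* if both of its children are live. For a fork $u$, choose marked nodes $v,v'$ such that $y(v)$ and $y(v')$ lie in the two different child subtrees of $u$. By Lemma 8, $A_{J(v)}\cap A_{J(v')}$ is a term that contains $C_u$, and its variables are common to two paths that branch at $u$. Apart from the variables of $C_u$, two such paths share the variable of $u$ and at most $t-1$ others. So $C_u$ is obtained from this intersection by deleting at most $t$ literals.

If $z$ is the root, take $D_z=\emptyset$. Otherwise, let $w$ be the child, in the direction of $z$, of the lowest fork above $z$. If there is no such fork, let $w$ be the root. Let $D_z$ consist of $C_w$ and the last literal of $C_z$. Then $D_z\in\mathcal C$, and the first property is clear.

Consider an input that satisfies $D_z$ but does not reach $z$. It reaches $w$. It does not reach the parent of $z$, since it would then continue to $z$. So it leaves the path from $w$ to $z$ at a node strictly above that parent. This node is live and is not a fork, and its child on the path is live. The input therefore enters a child that is not live. That child is a frontier node of smaller depth than $z$. ■

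## 7 Learning trees of arbitrary shape

**Theorem 10.** *Fix any shape with at most $s$ leaves and depth at most $n^{1/3}$, and any $\rho$-smooth distribution $\mu$. Let the variables be random, and let the leaves then be labeled adversarially. With probability at least $1-\delta$, **FindAndFit** outputs a hypothesis with error at most $\epsilon$ under $\mu$. Its running time is*
$$\Bigl(\frac{ns}{\epsilon\delta}\Bigr)^{O(1)}\Bigl(\frac1\rho\Bigr)^{O(1+\log_n(s/\delta))},$$
*with absolute implied constants. In particular, if $\rho\ge n^{-c}$, the running time is $(ns/\epsilon\delta)^{O(1+c)}$.*

**Proof.** Condition on the tree and on a successful first phase. For each frontier node $z$, let $\beta_z$ attain $R_{\lambda'}(z)$, and put
$$\tilde h_z=\frac1r\sum_{j=1}^r\beta_z(G_j)\,G_j.$$
At each input, $\tilde h_z$ has mean $h_{\beta_z}$ and variance at most $\|\beta_z\|_\Gamma^2/r\le\lambda'\|\beta_z\|_\Gamma^2$. By Lemma 5,
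$$\mathbb E\,\|C_z(f-\tilde h_z)\|^2\le R_{\lambda'}(z)\le3s\theta.$$
Let $x^1,\dots,x^m$ be the inputs drawn in step 4. Sum over the frontier nodes and apply Markov's inequality. With probability at least $1-\delta/10$, every frontier node $z$ satisfies
$$\frac1m\sum_{j=1}^mC_z(x^j)\bigl(f(x^j)-\tilde h_z(x^j)\bigr)^2\le\frac{30s^2\theta}{\delta}=\frac{\epsilon}{2L}. \tag{4}$$

We claim that step 5 then uses every $D_z$. Suppose not, and take $z$ of least depth such that $D_z$ is unused at termination. By Lemma 9, all examples reaching shallower frontier nodes are covered. So every uncovered example satisfying $D_z$ reaches $z$. By (4), the pair $(D_z,\tilde h_z)$ passes the test in step 5, a contradiction.

Hence all examples are covered. A misclassified example contributes at least $1$ to the sum of squares for the rule that covered it. There are at most $L$ rules, so the empirical error is at most $\epsilon/2$.

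For fixed $G_1,\dots,G_r$, the functions $\mathrm{sign}(h)$ produce at most $(m+1)^r$ labelings of any $m$ points. So lists of at most $L$ rules, with arbitrary terms, produce at most
$$\Pi(m)=\bigl(3^n(m+1)^r+1\bigr)^L$$
labelings. By the Vapnik–Chervonenkis inequality [17], the probability that some such list has true and empirical errors differing by more than $\epsilon/2$ is at most $4\Pi(2m)e^{-m\epsilon^2/32}$. We choose $m=\mathrm{poly}(n,r,L,1/\epsilon,1/\delta)$ so that this is at most $\delta/10$.

The total failure probability is at most $\delta/2$. Step 1 takes time $(ns/\epsilon\delta)^{O(1)}\rho^{-O(t)}$, and the remaining steps take time $(ns/\epsilon\delta)^{O(1)}$. ■

**Corollary 11.** *If $\rho\ge n^{-1/4}$ and $s,1/\epsilon,1/\delta\le\mathrm{poly}(n)$, then trees with random variables can be learned in polynomial time with no restriction on their depth.*

**Proof.** Cut the tree at depth $d$ and label the new leaves arbitrarily. This changes $f$ on a set of measure at most $s(1-\rho)^d=n^{-\omega(1)}$. A polynomial-size sample misses that set with probability $1-n^{-\omega(1)}$. Apply Theorem 10 to the truncated tree with parameters $\epsilon/2$ and $\delta/2$. ■

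## 8 Learning with decision tree hypotheses

In this section $c$ is a constant, $s,1/\rho,1/\epsilon,1/\delta\le n^c$, and $n$ is sufficiently large. Exponents may depend on $c$. We consider two settings.

- **Setting A.** The tree comes from one of the three models of [9], with all leaves at depth at most $\log_2s$.
- **Setting B.** The tree has any shape with at most $s$ leaves, random variables and adversarial leaves, and $\rho\ge1/c$.

By the truncation argument of Corollary 11, we may assume in both settings that the depth is at most $d$. For an internal node $v$ with variable $x_i$, define its *sensitivity*
$$\mathrm{sens}(v)=\mu\{x:\ C_v(x)=1\text{ and }f(x)\ne f(x^{\oplus i})\}.$$
We call the inputs in this set *sensitive at $v$*.

A very accurate hypothesis from Theorem 10 lets us evaluate $f$ near a typical example. In Appendix B we use this to list the nodes of noticeable sensitivity.

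**Lemma 12.** *Let $\eta=n^{-\alpha}$ for a constant $\alpha>0$. In either setting, a polynomial-time algorithm outputs a list $\mathcal L$ of terms that is closed under deleting literals. With probability at least $1-\eta$, it contains $C_v$ for every internal node $v$ with $\mathrm{sens}(v)\ge\eta$.*

Both theorems below finish in the same way. Draw a new sample $\mathcal S$ of size
$$m=\lceil(s\ln(16n)+\ln(10/\delta))/\epsilon\rceil.$$
There are at most $(16n)^s$ trees with at most $s$ leaves. So, with probability at least $1-\delta/10$, every such tree consistent with $\mathcal S$ has error at most $\epsilon$.

Let $\mathcal G$ be a polynomial-size collection of trees that includes the two single-leaf trees. Call a tree *admissible* if it consists of a top part whose internal nodes all have their terms in $\mathcal L$, with a member of $\mathcal G$ attached at each leaf of the top part.

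A smallest admissible tree consistent with $\mathcal S$ can be found in polynomial time. For a term $C$, the best subtree for the examples satisfying $C$ is of one of two kinds. It may be a member of $\mathcal G$ consistent with those examples. If $C\in\mathcal L$, it may instead split on a new variable and use the best subtrees for the two extensions of $C$. Starting from $C=\emptyset$, there are at most $2n|\mathcal L|+1$ subproblems.

It therefore suffices to show that some admissible tree with at most $s$ leaves is consistent with $\mathcal S$.

**Theorem 13.** *Let $\mu$ be any $n^{-c}$-smooth distribution, and let $\epsilon,\delta\ge n^{-c}$. Let the target be drawn from the uniform, complete or balanced model of depth $O(\log n)$. A polynomial-time algorithm outputs, with probability at least $1-\delta$, a decision tree with error at most $\epsilon$ under $\mu$.*

**Proof.** After increasing $c$ if necessary, we are in Setting A. Apply Lemma 12 with $\eta\le\delta/(10ms)$. With probability at least $1-\delta/10$, no input of $\mathcal S$ is sensitive at any node of sensitivity below $\eta$.

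Call an internal node $v$ a *stopping node* if $\mathrm{sens}(v)<\eta$ and all of its proper ancestors have sensitivity at least $\eta$. For such a node, $C_v$ is empty or extends a member of $\mathcal L$ by one literal. Also, the two child subtrees of $v$ agree with each other, and hence with $f$, on every sample input that reaches $v$. We show that a matching subtree can be found by guessing.

Put $\zeta=\delta/(10s)$. Consider each term $C$ that is empty or extends a member of $\mathcal L$ by one literal, and that is short enough to belong to an internal node of the model. Consider also each variable $x_i$ outside $C$. For each pair $(C,i)$, draw $\lceil\zeta^{-1}\ln(10s/\delta)\rceil$ trees from the model's distribution for a child subtree of a node with term $C$ and variable $x_i$. Add these trees to $\mathcal G$. The distribution in question is the same model with smaller depth on the unused variables, and it can be sampled efficiently. For the uniform model this uses the recursive sampler of [9].

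Fix a position $v$ in the complete shape. Condition on the unlabeled inputs of $\mathcal S$, on $v$ being an internal node, and on the variables of $v$ and its ancestors. The two child subtrees of $v$ are then independent and identically distributed, with one exception treated below. So are their patterns of values on the sample inputs that reach $v$. If the possible patterns have probabilities $p_1,p_2,\dots$, then the two subtrees agree on a pattern of probability below $\zeta$ with probability
$$\sum_{j:\,p_j<\zeta}p_j^2\le\zeta.$$
Take a union bound over the at most $s$ positions. Except with probability $\delta/10$, the common pattern at every stopping node has probability at least $\zeta$. Except with a further probability $\delta/10$, each of these patterns is produced by one of the trees drawn for the corresponding pair $(C,i)$.

The exception is a node of the balanced model whose children are leaves. These leaves have opposite labels, so they agree on the sample only if no sample input reaches the node. A single leaf then serves as the guess.

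Replace the subtree of each stopping node by its matching guess. The resulting tree is admissible and consistent with $\mathcal S$. It has depth at most $\log_2s$, so it has at most $s$ leaves. The failure probabilities sum to less than $\delta$. ■

**Theorem 14.** *Let $\mu$ be $\rho$-smooth for a constant $\rho>0$, and let $s,1/\epsilon,1/\delta\le\mathrm{poly}(n)$. Let the target have any shape with at most $s$ leaves, random variables and adversarial leaf labels. A polynomial-time algorithm outputs, with probability at least $1-\delta$, a decision tree with at most $s$ leaves and error at most $\epsilon$ under $\mu$.*

**Proof.** We are in Setting B. Let $\mathcal G$ contain only the single-leaf trees. Apply Lemma 12 with
$$\eta\le\frac{\delta\rho^{\log_2s}}{10ms}.$$
This is possible because $\rho$ is constant.

Form a tree $T'$ by processing the target from the root. At an internal node of sensitivity at least $\eta$, keep the node and process both children. At any other internal node, delete the node and retain only the child subtree with fewer leaves, breaking ties arbitrarily, and process that subtree. The term in $T'$ of a kept node $v$ is a subset of $C_v$. So $T'$ is admissible, and it has at most $s$ leaves. Each deletion at least halves the size of the current subtree, so any route from the root passes at most $\log_2s$ deleted nodes.

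Follow an input $x$ along its route. At each deleted node, overwrite that node's variable so that it points to the retained child. The final input $x'$ satisfies $f(x')=T'(x)$. Hence, if $T'(x)\ne f(x)$, the overwriting at some deleted node $w$ changed the value of $f$.

Just before that step, the input was $\phi_w(x)$, where $\phi_w$ is the fixed map that overwrites the variables of the deleted proper ancestors of $w$. So $\phi_w(x)$ is sensitive at $w$. By (1), this has probability at most $\rho^{-\log_2s}\eta$. Summing over $w$ gives
$$\Pr_{x\sim\mu}[T'(x)\ne f(x)]\le s\rho^{-\log_2s}\eta\le\frac{\delta}{10m}.$$
Therefore $T'$ is consistent with $\mathcal S$ with probability at least $1-\delta/10$. ■

Suppose that in Theorem 14 the depth is known to be at most $\Delta=O(\log n)$. Discarding from $\mathcal L$ the terms with $\Delta$ or more literals keeps $T'$ admissible and forces the output to have depth at most $\Delta$. Two inequivalent trees of this depth disagree on a set of measure at least $\rho^{2\Delta}$. Taking $\epsilon=\rho^{2\Delta}/2$ therefore identifies the target function exactly. With $\rho=1/2$, this recovers the learning theorems of [9] for every $\epsilon>0$.

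## 9 Conclusions and future work

Random variables alone make decision trees learnable in polynomial time, provided each input bit retains an inverse-polynomial amount of uncertainty. We have not tried to optimize the exponents, which are large. Three questions remain open.

- Can smoothness be removed altogether, for distributions fixed independently of the tree? The proof of Theorem 10 uses it only in Lemma 4.
- Can the hypothesis be a decision tree when the leaves are adversarial and $\rho$ is only inverse polynomial?
- Is it enough for the variable at each node to have min-entropy $\Omega(\log n)$, rather than being uniform?

## A Proof of Lemma 4

We first estimate a single correlation $\langle G,f\circ\phi\rangle$, where the term $G$ and the $k$-local map $\phi$ are independent of the tree. Draw examples with inputs $x^1,\dots,x^m$. For $w\in\mathbb R^m$ and a term $H$, put
$$e_w(H)=\sum_jw_jH(x^j)-\frac1m\sum_jG(x^j)H(\phi(x^j)).$$
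Choose $w$ to minimize $\mathbb E_{H\sim\Gamma}\,e_w(H)^2$, and return $\sum_jw_jf(x^j)$.

The objective is a convex quadratic in $w$. Its coefficients are determined by quantities of the form $\mathbb E_H[H(x)H(x')]$. If $x$ and $x'$ are both $1$ on exactly $n_+$ coordinates and both $-1$ on exactly $n_-$ coordinates, then
$$\mathbb E_{H\sim\Gamma}[H(x)H(x')]=\sum_{p\le n_+,\ q\le n_-}\binom{n_+}{p}\binom{n_-}{q}\frac{p!\,q!\,(n-p-q)!}{N\,n!}.$$
So a minimizer can be computed exactly, in polynomial time, by solving a rational linear system.

To bound the minimum, consider the weights $w^*_j=\omega(x^j)/m$, where
$$\omega(z)=\frac1{\mu(z)}\sum_{x\in\phi^{-1}(z)}G(x)\mu(x).$$
These weights are used only in the analysis. By (1), $0\le\omega\le\rho^{-k}$. For each $H$, the quantity $e_{w^*}(H)$ is an average of $m$ independent mean-zero variables of absolute value at most $\rho^{-k}$. So the expected minimum is at most $\rho^{-2k}/m$.

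The computed weights do not use the labels, and are therefore independent of the tree. Lemma 3, with $v$ the root, gives
$$\mathbb E\,e_w(C_\ell)^2\le2N\rho^{-2k}/m$$
for every leaf $\ell$. Whatever the leaf labels are,
$$\Bigl|\sum_jw_jf(x^j)-\frac1m\sum_jG(x^j)f(\phi(x^j))\Bigr|\le\sum_\ell|e_w(C_\ell)|.$$
The second sum on the left is an ordinary sample mean for $\langle G,f\circ\phi\rangle$. Hence the returned value has expected absolute error at most
$$\frac{s\sqrt{2N}\,\rho^{-k}+1}{\sqrt m}. \tag{5}$$

Now draw $\mathrm{poly}(2^k,1/\gamma,\log(2\Lambda/\delta))$ independent terms $G\sim\Gamma$. Each listed $F$ satisfies $|\langle G,F\rangle|\le2^k$. By Hoeffding's inequality, with probability at least $1-\delta/20$, the average of $\langle G,F\rangle^2$ is within $\gamma^2/2$ of $\|F\|_*^2$ for every listed $F$.

Next, estimate all the constituent correlations $\langle G,f\circ\phi_j\rangle$ to within $\gamma^2/(6\cdot4^k)$. By (5), Markov's inequality and a union bound, a polynomial value of $m$ achieves this with probability at least $1-\delta/20$. These errors change each $\langle G,F\rangle^2$ by at most $\gamma^2/2$.

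We thus obtain a nonnegative estimate of $\|F\|_*^2$ with error at most $\gamma^2$. Its square root is within $\gamma$ of $\|F\|_*$. Since $2^k\le\rho^{-k}$, the running time is as claimed. ■

## B Proof of Lemma 12

Choose a constant integer $k$ such that $s^2n^{-k/4}\le\eta^2/40$. By Lemma 1, the tree is $k$-separated except with probability at most $\eta/10$.

**Bad inputs.** Suppose $x$ reaches an internal node $v$ of depth at least $2k$, and let $x_i$ be the variable of $v$. Let $W$ be the set of variables of the $2k$ nearest proper ancestors of $v$. For nonempty $S\subseteq W$, the input $x^{\oplus S}$ leaves the path to $v$ at the highest ancestor with its variable in $S$. Call one of these $2k$ ancestors *spoiled* if some $x^{\oplus S}$ that leaves the path there goes on to query $x_i$. Call $x$ *bad* if it reaches some such $v$ with at least $k$ spoiled ancestors.

Fix $x$ and $v$, and condition on the variables of $v$ and its ancestors. The subtrees hanging off the path are independent. A fixed input queries $x_i$ in such a subtree with probability at most $d/(n-d)$. So the ancestors are spoiled independently, each with probability at most $4^kd/(n-d)\le n^{-1/2}$. At least $k$ of them are spoiled with probability at most $4^kn^{-k/2}\le n^{-k/4}$.

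The expected measure of the bad inputs is therefore at most $sn^{-k/4}\le\eta^2/40$. By Markov's inequality, their measure is at most $\eta/4$, except with probability $\eta/10$.

**Clean inputs.** Use Theorem 10 to obtain a hypothesis $h$ with error at most $\epsilon'$, with failure probability $\eta/10$. Call $x$ *clean* if every $x'$ within Hamming distance $k+2$ of $x$ satisfies $h(x')=f(x')$ and reaches a leaf of depth at most $\Delta$. By (1), the inputs that are not clean have measure at most
$$\Bigl(\frac{n+1}{\rho}\Bigr)^{k+2}\bigl(\epsilon'+\mu\{x:\ x\text{ reaches a leaf of depth}>\Delta\}\bigr).$$
In Setting A the last measure is zero for $\Delta=\lceil\log_2s\rceil$. In Setting B it is at most $s(1-\rho)^\Delta$. In either case we can choose $\epsilon'=1/\mathrm{poly}(n)$ and $\Delta=O(\log n)$ so that the displayed quantity is at most $\eta/4$.

**The list.** Draw $\lceil(2/\eta)\ln(10s/\eta)\rceil$ new inputs. For each such input $x$ and each set $J$ of $k+1$ variables, compute
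$$Z(x,J)=\{j\notin J:\ \nabla_Jh(x^{\oplus j})=0\}.$$
If $|Z(x,J)|\le2^{k+1}\Delta$, add to $\mathcal L$ every term satisfied by $x$ that has at most $2k$ variables outside $Z(x,J)$. Also add all terms with at most $2k$ literals. The list is closed under deleting literals. Since $k$ is constant and $\Delta=O(\log n)$, it is built in polynomial time.

**Correctness.** Let $\mathrm{sens}(v)\ge\eta$, and let $x_i$ be the variable of $v$. We may assume that $v$ has depth at least $2k$. The inputs that are sensitive at $v$, clean and not bad have measure at least $\eta/2$. Except with probability $\eta/10$, we draw such an input $x$ for every such $v$.

Choose $k$ unspoiled ancestors for $x$ and $v$, and let $y$ be the highest of them. Let $J$ consist of their variables together with $i$. For nonempty $S\subseteq J\setminus\{i\}$, the path of $x^{\oplus S}$ does not query $x_i$. So the summands for $S$ and $S\cup\{i\}$ in $\nabla_Jf(x)$ cancel, and
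$$\nabla_Jf(x)=f(x)-f(x^{\oplus i})\ne0.$$

Since $x$ is clean, we may replace $h$ by $f$ in the definition of $Z(x,J)$. By Lemma 1(ii), $Z(x,J)$ contains every variable of $C_y$. On the other hand, suppose $j\notin J$ is queried on none of the paths of the $2^{k+1}$ inputs $x^{\oplus S}$ with $S\subseteq J$. Then $\nabla_Jf(x^{\oplus j})=\nabla_Jf(x)\ne0$, so $j\notin Z(x,J)$. It follows that $|Z(x,J)|\le2^{k+1}\Delta$.

Finally, $x$ satisfies $C_v$, and $C_v$ has at most $2k$ literals outside $C_y$. Hence $C_v\in\mathcal L$. The four failure probabilities sum to less than $\eta$. ■
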